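# Throughput-Optimal Scheduling Without Communication for Partially-Connected Transportation Systems With Switch-Over Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Connected signals are installed gradually, so a new scheduling policy must share the road network with legacy signals. It must also cope with the service lost at each change of phase. We study this problem under bounded i.i.d. arrivals and service, probabilistic routing, and unlimited storage. Hsieh et al. stated that their Biased Max-Pressure policy is throughput-optimal when the legacy signals are fixed-time. We show that this statement is false: one fixed-time intersection can cause instability at arbitrarily small load. We then prove a stronger theorem for a new policy, in which each connected intersection averages its own arrivals over a window as long as the square of its longest queue. The policy uses no communication and no knowledge of demands or routing. The legacy signals may be fixed-time, actuated, or adversarial, provided that each guarantees its backlogged movements a service rate above their load. At capacity margin $\epsilon$, and after a transient polynomial in $1/\epsilon$, a given network has expected queues $O(T_S/\epsilon+b)$. Here $T_S$ is the switch-over delay and $b$ is the tolerance in the legacy guarantee. The order $T_S/\epsilon$ cannot be improved in general.

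## 1. Introduction

Connected-vehicle technology lets a signalized intersection observe its queues in real time, and so makes queue-based scheduling possible on urban roads. Two features of road networks complicate the design. First, every change of phase requires a guard time, called the *switch-over delay*, in which no vehicle is served. Second, a city upgrades only some of its intersections, while the others keep their existing controllers.

Hsieh, Liu, Jiao, Hou, Zhang and Kumar [1] addressed both features with the Biased Max-Pressure (B-MP) policy. Their main result, Theorem 4 of [1], asserts that B-MP is throughput-optimal for any mixture of connected and fixed-time intersections. B-MP needs the routing probabilities, the downstream queue lengths, and a network-wide superframe computed from the total backlog. The theorem does not say how the queues scale with the load.

This paper corrects and strengthens that theorem. Our contributions, in the traffic model of [1], are the following.

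- We propose the *Backlog-Window* (BW) policy and prove that it is throughput-optimal for every choice of the connected intersections (Theorem 2). An intersection uses only $T_S$ and its own phases, saturation flows, queue lengths and arrival counts.
- The legacy intersections need not be fixed-time. They may follow any causal rule, even a coordinated and hostile one, that keeps a rate guarantee above the load.
- After an explicit transient, the expected longest queue is $O((T_S+\log n)/\epsilon+b)$, where $n$ is the number of movements. The constant depends on local bounds and on one routing parameter. A single intersection can force order $T_S/\epsilon$ under every policy (Theorem 1).
- For all admissible parameters, B-MP can be unstable at arbitrarily small load in a system with one fixed-time intersection (Theorem 3). This example says nothing against B-MP in fully connected systems.

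Section 2 reviews earlier work. Sections 3 and 4 give the model and the capacity region. Section 5 presents and analyzes BW, Section 6 gives the counterexample, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Related Work

Max-Pressure scheduling originates with Tassiulas and Ephremides [2] and was adapted to signal control by Varaiya [3], among others. A recent survey is [4]. Distributed variants that tolerate switch-over delay without superframes appear in [5, 6]. They use neighboring queue lengths and assume that every node runs the policy. Heavy-traffic bounds with switch-over delay are given in [7, 8] for single-hop systems.

Proportional rules need only a node's own queues. Bramson, D'Auria and Walton [9] prove maximal stability of the proportional scheduler without switch-over delay. Nilsson and Como [10] include clearance times in a deterministic flow model. At the fluid scale, a fixed-time signal is a degenerate proportional node. These results do not cover nodes that hold and release traffic at will, and they do not give a bound of order $T_S/\epsilon$ on stochastic queues.

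Barman and Levin [11] study the throughput and placement of a limited Max-Pressure deployment. Liang and Modiano [12] show that back-pressure routing can fail in the presence of uncontrollable nodes. They design controllers that use network-wide information and have no switch-over delay.

Several ingredients of our work are borrowed. Ji, Joo and Shroff [13] schedule multi-hop networks from arrival counts averaged over the entire past, which is the closest precedent for BW. Our new ingredient is a window tied to the square of the present backlog. Choosing a cycle length as lost time divided by spare capacity goes back to Webster [14]. The rate guarantee is a rate-latency condition from network calculus [15]. Our workload argument uses the contraction behind the reflection map of Harrison and Reiman [16].

The counterexample builds on the instability of multi-hop MaxWeight proved by Bramson, D'Auria and Walton [17], in the tradition of Rybko and Stolyar [18]. We follow their scheme of iterating a growth cycle. Bramson [19] obtained instability at small load for FIFO networks.

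## 3. System Model

We use the model of [1], indexed by movements. There are $n$ movements, each with a queue of unlimited size. Intersection $v$ owns a set $\mathcal M_v$ of movements, and $\mathcal I_v\subseteq\{0,1\}^{\mathcal M_v}$ is its set of admissible phases. Time is slotted. A change of phase takes $T_S\ge1$ slots, during which the intersection serves nobody. For any sequence $f$ we write $f[s,t)=\sum_{u=s}^{t-1}f(u)$.

Let $I_i(t)=1$ if movement $i$ has green in slot $t$, and $I_i(t)=0$ otherwise. Its potential service $S_i(t)$ has mean $\mu_i>0$, the *saturation flow*. The vector of external arrivals has mean $\boldsymbol\lambda$. The service vectors and the external arrival vectors form two independent i.i.d. sequences of nonnegative integer vectors. Signals are chosen without knowledge of their present or future values.

A vehicle discharged from $i$ independently joins movement $j$ with probability $r_{ij}$, and leaves the system with the remaining probability. The matrix $\mathbf R=(r_{ij})$ has spectral radius below one. Let $A_i(t)$ count all arrivals to $i$ in slot $t$, external or internal. Starting from a deterministic $\mathbf Q(0)$,
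$$
D_i(t)=\min\{Q_i(t),\,I_i(t)S_i(t)\},\qquad Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t).
$$
We assume $A_i(t),S_i(t)\le B$ for some $B\ge1$.

Each intersection is either *connected* or *legacy*. We control only the connected ones, and each of them has at most $m$ movements. Legacy signals may depend on the whole history of the network, subject to the following condition.

**Definition 1.** A legacy movement $i$ has *guaranteed rate* $c_i$ with *tolerance* $b\ge B$ if
$$
\mu_i\,I_i[s,t)\ \ge\ c_i(t-s)-b\qquad\text{whenever } Q_i(u)\ge b \text{ for all } u\in[s,t).\tag{1}
$$

A fixed-time plan with cycle length $T_C$ and green fraction $\phi_i$ satisfies (1) with $c_i=\mu_i\phi_i$ and $b=BT_C$. Consider also an actuated signal whose cycles last at most $T_C$ slots. If it gives movement $i$ at least $\phi_iT_C$ green slots in each cycle throughout which $Q_i\ge B$, then it satisfies (1) with $c_i=\mu_i\phi_i$ and $b=2BT_C$.

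Routing enters our bounds through
$$
\mathbf w=(\mathrm{Id}-\mathbf R^{\top})^{-1}\mathbf 1,\qquad g=\max_i w_i\ge 1 .
$$
Thus $w_i$ is the expected number of passages through $i$ when one vehicle is started at every movement. If degrees and trip lengths are bounded, then $g$ is bounded independently of $n$.

## 4. Capacity Region

The effective arrival rates are $\boldsymbol\nu=(\mathrm{Id}-\mathbf R^{\top})^{-1}\boldsymbol\lambda$.

**Definition 2.** The vector $\boldsymbol\lambda$ has *margin* $\epsilon\in(0,1]$ if

1. $c_i\ge\nu_i+\epsilon$ for every legacy movement $i$, and
2. for every connected $v$, some $\boldsymbol\sigma\in\operatorname{conv}\mathcal I_v$ satisfies $\mu_i\sigma_i\ge\nu_i+\epsilon$ for all $i\in\mathcal M_v$.

Let $\Lambda$ be the set of vectors that have a positive margin.

When the legacy signals are fixed-time, the closure of $\Lambda$ is the capacity region [1, 3].

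**Definition 3.** The system is *strongly stable* if
$$
\limsup_{t\to\infty}\frac1t\sum_{u<t}\sum_i\mathbb E\,Q_i(u)<\infty .
$$
A policy is *throughput-optimal* if it makes the system strongly stable for every $\boldsymbol\lambda\in\Lambda$.

The next bound is a familiar effect in polling systems. We prove it to fix the benchmark.

**Theorem 1.** *Let $0<\epsilon\le1/4$. Consider one intersection with two conflicting movements, unit service, and independent Bernoulli arrivals of rate $1/2-\epsilon$, from which served vehicles leave the system. Under every policy, the limit superior in Definition 3 is at least $\frac1{32}\lfloor T_S/(64\epsilon)\rfloor$.*

*Proof.* Put $h=\lfloor T_S/(64\epsilon)\rfloor$. We may assume strong stability, so the expected backlog is bounded along some sequence $t_j\to\infty$. The expected number of departures before $t_j$ is then at least $(1-2\epsilon)t_j-O(1)$. Hence the expected number of switch-overs begun before $t_j$ is at most $2\epsilon t_j/T_S+O(1)$.

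Let $V_t\le h$ count the slots of $[t-h,t)$ in which both queues receive a vehicle, so that $\mathbb EV_t\ge h/16$. If no switch-over begins in this window, one queue is unserved throughout it, and $Q_1(t)+Q_2(t)\ge V_t$. Each switch-over begins in at most $h$ windows. The average expected backlog before $t_j$ is therefore at least $h/16-2\epsilon h^2/T_S-o(1)\ge h/32-o(1)$. ∎

## 5. Scheduling for Throughput Optimality

### 5.1 The Backlog-Window Policy

An intersection cannot simply trust its recent arrival counts, because upstream signals may be storing or releasing a platoon. BW therefore looks further into the past as its own queues grow. Each connected intersection $v$ runs its own sequence of cycles, using the constant
$$
\Gamma_v=2(|\mathcal M_v|+1)(T_S+1)\max_{i\in\mathcal M_v}\mu_i .
$$
Slot $0$ is a cycle by itself, spent in the initial phase.

**Algorithm 1 (Backlog-Window).** At the start $\tau\ge1$ of a cycle:

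1. Set $q=\max\{1,\max_{i\in\mathcal M_v}Q_i(\tau)\}$ and $H=\min\{\tau,q^2\}$. For $i\in\mathcal M_v$, set $a_i=A_i[\tau-H,\tau)/H$.
2. Maximize $\delta\in\mathbb R$ subject to $\boldsymbol\sigma\in\operatorname{conv}\mathcal I_v$ and $\mu_i\sigma_i\ge a_i+\delta$ for all $i\in\mathcal M_v$. Write the optimal $\boldsymbol\sigma$ as a convex combination of at most $|\mathcal M_v|+1$ phases, with weights $x_l$.
3. Set the cycle length to $T=\lceil\min\{\sqrt H,\ \Gamma_v/\delta^+\}\rceil$, where $\delta^+=\max\{\delta,0\}$ and $\Gamma_v/0=\infty$.
4. Give these phases consecutive blocks of $\lfloor x_lT\rfloor$ slots, using the first $T_S$ slots of a block for the switch-over. Keep the current phase during blocks of at most $T_S$ slots and during leftover slots.

The decomposition in Step 2 exists by Carathéodory's theorem. When $\boldsymbol\lambda$ has margin $\epsilon$, every such cycle has four properties.

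- **(P1)** $T\le\min\{q,2\sqrt\tau\}$.
- **(P2)** $\mu_iI_i[\tau,\tau+T)\ge T(a_i+\delta)-\Gamma_v/2$, since each block loses at most $T_S+1$ slots.
- **(P3)** If $a_j\le\nu_j+e$ for all $j\in\mathcal M_v$, then $\delta\ge\epsilon-e$, by Definition 2.
- **(P4)** If $Q_i(\tau)\ge BT$, then $Q_i\ge B$ in every slot of the cycle.

### 5.2 Proof of Throughput-Optimality

Throughout this subsection, the connected intersections run BW, the legacy movements satisfy (1), and $\boldsymbol\lambda$ has margin $\epsilon$. The letter $C$ denotes constants that depend only on $g$, $B$ and $m$. Put
$$
\Gamma=\max\{1,\max_v\Gamma_v\}\le CT_S,\qquad \chi=T_S+b+\max_iQ_i(0).
$$

We analyze sample paths of the workload. Define
$$
\mathbf Z=(\mathrm{Id}-\mathbf R^{\top})^{-1}\mathbf Q,\qquad \mathbf U=\mathbf R^{\top}\mathbf Z=\mathbf Z-\mathbf Q,\qquad L=\max_i Z_i/w_i .
$$
Here $Z_i$ is the expected number of passages through $i$ still to be made by the vehicles now present. It changes by at most $gB$ per slot, and $L\le\max_iQ_i\le gL$. The noise sequences are
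$$
\boldsymbol\xi(t)=(\mathrm{Id}-\mathbf R^{\top})^{-1}\big(\mathbf A(t)-\boldsymbol\lambda-\mathbf R^{\top}\mathbf D(t)\big),\qquad \psi_i(t)=I_i(t)\big(S_i(t)-\mu_i\big).
$$
Given the past and $\mathbf D(t)$, the mean of $\mathbf A(t)$ is $\boldsymbol\lambda+\mathbf R^{\top}\mathbf D(t)$, which lies in $[0,B]^n$. Hence each of the $2n$ sequences in $\mathcal N=\{\xi_i,\psi_i\}_i$ is a martingale difference sequence bounded by $gB$.

**Lemma 1.** *At all times $0\le U_i\le(w_i-1)L$. For $s\le t$,*
$$
A_i[s,t)=\nu_i(t-s)+U_i(s)-U_i(t)+\xi_i[s,t).\tag{2}
$$
*If $Q_i\ge B$ throughout $[s,t)$, then also*
$$
Z_i(t)=Q_i(s)+U_i(s)+\nu_i(t-s)-\mu_iI_i[s,t)+\xi_i[s,t)-\psi_i[s,t).\tag{3}
$$

*Proof.* The first claim follows from $\mathbf Z\le L\mathbf w$ and $\mathbf R^{\top}\mathbf w=\mathbf w-\mathbf 1$. The queue dynamics give $\mathbf Z(t+1)-\mathbf Z(t)=\boldsymbol\nu-\mathbf D(t)+\boldsymbol\xi(t)$. Subtracting $\mathbf Q(t+1)-\mathbf Q(t)=\mathbf A(t)-\mathbf D(t)$ and summing gives (2). When $Q_i\ge B$ we have $D_i=\mu_iI_i+\psi_i$, which gives (3). ∎

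Identity (2) explains the choice of window. Whatever the other signals do, they can distort a count by at most $g$ times the largest value of $L$, however long the window is. An intersection whose backlog is comparable to $L$ uses a window of order $L^2$. Its rate estimates then have error of order $1/L$, which is small compared with $\epsilon$ once $L\gg1/\epsilon$. An intersection with a much smaller backlog may be misled, but it holds too few vehicles to sustain the maximum in $L$. Lemmas 2 and 3 make this argument precise.

The window cannot extend before time zero, so we first show that the workload grows sublinearly. Let
$$
\kappa=1-\frac1{3g},\qquad \Theta=\sup_{t\ge1}\ \max_{f\in\mathcal N}\ t^{-\kappa}\,|f[0,t)| .
$$

**Lemma 2.** *On every sample path, $L(t)\le C(\Theta+\chi)\,t^{\kappa}$ for all $t\ge1$.*

*Proof.* See Appendix A. ∎

Once the workload is small compared with the elapsed time, a much stronger bound holds. Let
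$$
\eta=\frac{\epsilon}{12g},\qquad J=12gB,\qquad \Xi(t)=\max_{0\le u\le t}\ \max_{f\in\mathcal N}\Big(|f[u,t)|-\frac{\eta}{16}(t-u)\Big).
$$

**Lemma 3.** *Suppose that $t\ge8\Gamma^2/\epsilon^2$ and that $L(u)\le\eta t/(2gJ)$ for all $u\le t$. Then*
$$
L(t)\le\max\big\{16\,\Xi(t),\ J^2/\eta,\ 3J\Gamma/\epsilon,\ 8b\big\}.\tag{4}
$$

*Proof.* We take the lowest line of slope $-\eta$ that lies above $L$ on $[0,t]$. If it ends above the right side of (4), we show that $L$ cannot touch it. The details are in Appendix B. ∎

**Lemma 4.** *For all $x\ge0$ and all $t$,*
$$
\mathbb P(\Theta>x)\le Cn\,e^{-x^2/C},\qquad \mathbb P(\Xi(t)>x)\le Cn\,e^{-\epsilon x/C}.
$$

*Proof.* See Appendix C. ∎

We can now prove the main result.

**Theorem 2.** *In the model of Section 3, let any set of intersections run BW. Let the others follow any causal rules that satisfy (1), and let $\boldsymbol\lambda$ have margin $\epsilon$. There is a constant $C_*$, depending only on $g$, $B$ and $m$, such that for all $t\ge\big(C_*(\chi+\log n)/\epsilon\big)^{6g}$ and all $y\ge0$,*
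$$
\mathbb E\max_iQ_i(t)\le C_*\Big(\frac{T_S+\log n}{\epsilon}+b\Big),\tag{5}
$$
$$
\mathbb P\Big(\max_iQ_i(t)>C_*\Big(\frac{T_S+\log n+y}{\epsilon}+b\Big)\Big)\le e^{-y}+\exp\big(-t^{1/(6g)}\big).\tag{6}
$$
*In particular, BW is throughput-optimal under every partial deployment.*

*Proof.* Put $z=t^{1/(6g)}$. Then $z\ge C_*(\chi+\log n)/\epsilon$ and $t^\kappa=t/z^2$. On the event $\{\Theta\le z\}$, Lemma 2 and $L(0)\le\chi$ give $L(u)\le Ct/z$ for all $u\le t$. For large $C_*$, this is at most $\eta t/(2gJ)$, and also $t\ge z^2\ge8\Gamma^2/\epsilon^2$. On this event Lemma 3 therefore yields
$$
\max_iQ_i(t)\le gL(t)\le C\big(\Xi(t)+T_S/\epsilon+b\big).
$$
For large $C_*$, Lemma 4 gives $\mathbb P(\Theta>z)\le e^{-z}$. Together with the tail bound on $\Xi(t)$, this proves (6).

Integrating that tail bound gives $\mathbb E\,\Xi(t)\le C(1+\log n)/\epsilon$. On every path, $\max_iQ_i(t)\le\chi+Bt\le2Bz^{6g}$. The event $\{\Theta>z\}$ thus contributes at most $2Bz^{6g}e^{-z}\le C$ to the expectation. This proves (5), and strong stability follows. ∎

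**Remark 1.** By Theorem 1, the term $T_S/\epsilon$ in (5) has the best possible order. We do not claim that the length of the transient, or the dependence on $g$, is optimal.

**Remark 2.** BW uses the elapsed time only to truncate its window at the beginning of the record. By (6), the window is typically of length $O\big(((T_S+\log n)/\epsilon+b)^2\big)$ in the long run. Its length has no deterministic bound, so older counts must remain available.

## 6. Instability of the Biased Max-Pressure Policy

We recall B-MP from [1]. The pressure of movement $i$ is $W_i=Q_i-\sum_jr_{ij}Q_j$, and the pressure of a phase is the sum of $\mu_iW_i$ over its movements. A superframe beginning at time $t$ lasts $(\sum_iQ_i(t))^\beta$ slots, rounded to a positive integer. At its beginning, each connected intersection $v$ adopts a phase of maximum pressure. Within the superframe, $v$ changes to a phase of maximum pressure when
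$$
(1+B_v)\,(\text{current pressure})^+<(\text{maximum pressure})^+,
$$
where
$$
B_v=\zeta T_S\min\Big\{1,\Big(\big[\textstyle\sum_{i\in\mathcal M_v}W_i\big]^+\Big)^{-\alpha}\Big\}.
$$
The bias $B_v$ is evaluated at the latest switch-over of $v$ or superframe start. The parameters are $\alpha,\beta\in(0,1)$ and $\zeta>0$.

### 6.1 A System With One Fixed-Time Intersection

Fix $K\ge100$, put $p=1/K$, and let $F\ge100K$ be an integer to be chosen in Lemma 6. The connected intersections are $v_1,\dots,v_K$, with indices modulo $K$. Intersection $v_k$ has two conflicting movements, $x_k$ and $y_k$, with saturation flows $F^2$ and $F$. Their potential services are independent, and each equals zero or twice its mean with equal probability.

Each of these movements has its own link from, and its own link to, a fixed-time intersection called the *hub*. Vehicles cross the hub as follows.

- Eight vehicles enter in each slot. Each goes to $x_1$ with probability $p$, and otherwise to $y_1$.
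- After $y_k$, a vehicle goes to $x_{k+1}$ with probability $p$, and otherwise to $y_{k+1}$.
- After $x_k$, a vehicle exits with probability $F^{-2}$, and otherwise returns to $x_k$.

The hub has one movement for each of these $4K+2$ transitions. It gives them one green slot each, in turn, so its cycle length is $T_C=(4K+2)(T_S+1)$. A green slot at the hub can discharge $2KF^2T_C$ vehicles. Each hub queue receives at most $2F^2$ vehicles per slot. Starting from empty, it therefore never exceeds $2F^2T_C$, and its load is at most $1/K$.

Let $u_k$ be the effective rate at which vehicles reach $v_k$, not counting returns to $x_k$. The traffic equations give $u_k\le u_1=8/(1-(1-p)^K)<13$. The fraction of green time that $v_k$ needs is
$$
(1-p)u_k/F+pu_k<14/K .
$$
Hence $(K/14)\boldsymbol\lambda\in\Lambda$.

Since the hub queues are bounded, the connected intersections cannot see each other's congestion. A large platoon is then held at one intersection after another, and it collects vehicles faster than that one intersection can release them.

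### 6.2 Proof of Instability

A *fluid solution* consists of Lipschitz functions $X_k,Y_k\ge0$ and nondecreasing Lipschitz functions $G_k,O_k$ that start at zero. They represent the two queues at $v_k$, the time spent serving $x_k$, and the output of $y_k$. With $P_k(t)=O_{k-1}(t)+8t\,\mathbb 1_{\{k=1\}}$, they satisfy almost everywhere
$$
X_k'=pP_k'-G_k',\qquad Y_k'=(1-p)P_k'-O_k',\tag{7}
$$
$$
G_k'+O_k'/F\le1,\ \text{ with equality when }X_k+Y_k>0,\tag{8}
$$
$$
O_k'=0\ \text{ when }FX_k>Y_k.\tag{9}
$$

The *mass* of a state is the total queue at the connected intersections. Consider a superframe start at which the mass is $N$. We call the continuation *regular* if, over the next $7N$ slots, all partial sums of each $\psi_i$ and of each coordinate of $\mathbf A-\boldsymbol\lambda-\mathbf R^{\top}\mathbf D$ are at most $N^{2/3}$ in absolute value. By the maximal Azuma inequality (Appendix C), its conditional probability is at least $1-C'\exp(-N^{1/3}/C')$, where $C'$ does not depend on $N$.

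**Lemma 5.** *Take any sequence of regular continuations under B-MP with $N\to\infty$, and divide time and space by $N$. Then a subsequence converges uniformly on $[0,7]$ to a fluid solution.*

*Proof.* See Appendix D. ∎

For $\theta>0$, a state of mass $N$ is a *$k$-jam* if $X_k\ge pN/2$ and the mass outside $v_k$ is at most $\theta N$. It is a *strict $k$-jam* if $X_k\ge3pN/4$ and the mass outside $v_k$ is at most $\theta N/2$.

**Lemma 6.** *There are $\theta$ and $F$, depending only on $K$, with the following property. Every fluid solution that starts in a $k$-jam of mass $1$ reaches, by time $6$, a strict $(k+1)$-jam of mass at least $1+p/8$. Until then its mass is at least $1/2$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *For every $\rho\in(0,1)$ and $T_S\ge1$, there is a system with exactly one fixed-time intersection, all others connected, and $\boldsymbol\lambda/\rho\in\Lambda$, for which the following holds. For all $\alpha,\beta\in(0,1)$ and $\zeta>0$, B-MP started from empty queues satisfies*
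$$
\mathbb P\Big(\liminf_{t\to\infty}\frac1t\sum_iQ_i(t)>0\Big)>0 .
$$
*In particular, the system is not strongly stable.*

*Proof.* Use the system of Section 6.1 with $K\ge\max\{100,14/\rho\}$. We claim that the following holds for all large $N$. From a $k$-jam of mass $N$ at a superframe start, every regular continuation reaches, within $7N$ slots, a superframe start that is a $(k+1)$-jam of mass at least $(1+p/16)N$. Moreover, the mass stays at least $N/4$ on the way.

Otherwise there is a sequence of violations with $N\to\infty$, and Lemma 5 gives a fluid limit. Superframe starts are $O(N^\beta)=o(N)$ slots apart, so the margins in Lemma 6 contradict the violations. This proves the claim.

For any prescribed number of initial slots, it has positive probability that all entering vehicles choose $x_1$ and that the potential service of $x_1$ is zero. So for any $N_0$, with positive probability some superframe starts in a $1$-jam of mass at least $N_0$.

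From there we apply the claim repeatedly, each time stopping at the first superframe start that has the stated properties. The probability that some stage fails is at most
$$
\sum_{j\ge0}C'\exp\Big(-\big((1+p/16)^jN_0\big)^{1/3}/C'\Big),
$$
which is below $1/2$ for large $N_0$.

If no stage fails, the starting masses $N_j$ of the stages grow at least geometrically. Stage $j$ then ends within $7\sum_{l\le j}N_l=O(N_j)$ slots of the first jam, and the mass during it is at least $N_j/4$. The backlog therefore grows linearly. By Fatou's lemma, so does its expectation. ∎

**Remark 3.** The gap in [1] is in the proof of its Lemma 1. There, the service of a fixed-time intersection is replaced by a vector $\boldsymbol\Sigma^*$ that vanishes on movements of negative pressure. A fixed-time signal serves those movements anyway, and the positive drift that results is left out. In our example, these are the hub movements that feed the jam.

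## 7. Conclusion

Biased Max-Pressure can lose all but an arbitrarily small fraction of the capacity region when a fixed-time signal hides downstream congestion. The Backlog-Window policy attains the whole region without communication, alongside any legacy signals that keep a rate guarantee above their load. Its long-run queue bound has the optimal dependence on $T_S/\epsilon$. The analysis assumes constant demand rates, known local saturation flows and unlimited storage, and it leaves open what is achievable without these assumptions.

## Appendix A. Proof of Lemma 2

Fix a finite horizon. Let $N$ be the maximum of $Z_j(u)/(w_ju^\kappa)$ over all movements $j$ and all $u\ge1$ up to that horizon, and let it be attained at $(i,t)$. It suffices to prove $N\le C(\Theta+\chi)$.

If $t<(8g)^6$, then $N\le\chi+B(8g)^6$. Assume therefore that $t\ge(8g)^6$. Since $\kappa\ge2/3$, we have $2g\sqrt t\le t^\kappa/4$. Every noise sum over a subinterval of $[0,t)$ is at most $2\Theta t^\kappa$ in absolute value.

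**Case 1: $i$ is a legacy movement.** Let $s$ be the smallest time in $\{1,\dots,t\}$ such that $Q_i\ge b$ on $[s,t)$. Then $Q_i(s)\le\chi+B$. By (1) and (3),
$$
Nw_it^\kappa\le\chi+B+(w_i-1)Nt^\kappa+b+4\Theta t^\kappa,
$$
which gives the claim.

**Case 2: $i$ belongs to a connected intersection $v$.** Call a cycle of $v$ *heavy* if its start $\tau$ lies in $[1,t]$ and $Q_i(\tau)\ge2B\sqrt t$. Let $t_1\ge1$ be the start of the cycle that contains slot $t$. Let $s\ge1$ be the end of the last non-heavy cycle that starts before $t_1$. Then $[s,t_1)$ is a union of heavy cycles, possibly empty. By (P1),
$$
Q_i(s)\le\chi+4B\sqrt t,\qquad Z_i(t)\le Z_i(t_1)+2gB\sqrt t .
$$

In a heavy cycle $H=\tau$, and (P4) applies. Put $e=(g\chi+\Theta)\tau^{\kappa-1}$. By (2),
$$
a_j\le\nu_j+e\quad(j\in\mathcal M_v),\qquad \nu_i-a_i\le\big((w_i-1)N+\Theta\big)\tau^{\kappa-1}.
$$
So $\delta\ge-e$ by (P3).

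If $T\ge\Gamma_v/\delta^+$, then $T\delta-\Gamma_v/2\ge0$. Otherwise $T\ge\sqrt\tau$, and $T\delta-\Gamma_v/2\ge-T(e+\Gamma/\sqrt\tau)$. In both cases (P2) gives
$$
\nu_iT-\mu_iI_i[\tau,\tau+T)\le T\tau^{\kappa-1}\big((w_i-1)N+C(\Theta+\chi)\big).\tag{10}
$$

Since $T\le2\sqrt t$,
$$
T\tau^{\kappa-1}\le\int_\tau^{\tau+T}u^{\kappa-1}du+2\sqrt t\,\big(\tau^{\kappa-1}-(\tau+T)^{\kappa-1}\big).
$$
The sum of $T\tau^{\kappa-1}$ over the cycles in $[s,t_1)$ is therefore at most $(t^\kappa-s^\kappa)/\kappa+2\sqrt t$. Now apply (3) on $[s,t_1)$, using (10) and $U_i(s)\le(w_i-1)Ns^\kappa$. We obtain
$$
Nw_it^\kappa\le(w_i-1)N\big(t^\kappa/\kappa+2\sqrt t\big)+C(\Theta+\chi)t^\kappa .
$$
Finally, $(w_i-1)/\kappa=w_i-1+(w_i-1)/(3g-1)\le w_i-\tfrac12$, and $2(w_i-1)\sqrt t\le t^\kappa/4$. Hence $N/4\le C(\Theta+\chi)$. ∎

## Appendix B. Proof of Lemma 3

Let $N=\max_{u\le t}\big(L(u)-\eta(t-u)\big)$ and $\ell(u)=N+\eta(t-u)$. Then $L\le\ell$ on $[0,t]$, and $Z_i(t^*)=w_i\ell(t^*)$ for some $i$ and some $t^*\le t$. Suppose that $N$ exceeds the right side of (4). We derive a contradiction, which suffices because $L(t)\le N$.

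Since $N>16\,\Xi(t)$,
$$
|f[s,u)|\le2\,\Xi(t)+\eta(t-s)/8\le\ell(s)/8\qquad(f\in\mathcal N,\ s\le u\le t).\tag{11}
$$
The hypothesis on $L$, together with $Q_j\le gL$, shows that for $u\le t$,
$$
\max_jQ_j(u)\ge\ell(u)/J\quad\Longrightarrow\quad\ell(u)\le\eta t/2\ \text{ and hence }\ u>t/2.\tag{12}
$$
In particular, $\max_jQ_j(0)<\ell(0)/J$ and $t^*>t/2$.

**Step 1: cycles that start with a large backlog.** Consider a cycle of a connected intersection $v$ that starts at $\tau\in[1,t]$ with $q\ge\ell(\tau)/J$. As $\ell(\tau)/J>1$, the number $q$ is an actual queue length, and (12) applies.

We have $\ell(\tau)\le\eta H$. For $H=\tau$ this follows from (12), and for $H=q^2$ it follows from $q^2\ge\ell(\tau)N/J^2$. Thus $\ell(\tau-H)\le2\eta H$. By (2) and (11),
$$
|a_j-\nu_j|\le\frac{(g-1+\frac18)\,\ell(\tau-H)}{H}\le2g\eta=\frac\epsilon6\qquad(j\in\mathcal M_v).
$$
So $\delta\ge5\epsilon/6$ by (P3). Also
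$$
\sqrt H\ge\min\{\sqrt{t/2},\,N/J\}\ge2\Gamma/\epsilon\ge\Gamma_v/\delta .
$$
Hence $T=\lceil\Gamma_v/\delta\rceil\le3\Gamma/\epsilon\le\ell(\tau)/J$, and (P2) gives
$$
\mu_jI_j[\tau,\tau+T)\ge T(a_j+\delta/2)\ge T(\nu_j+\epsilon/4)\ge T(\nu_j+g\eta).\tag{13}
$$

Any other cycle that starts in $[1,t]$ has $T\le q<\ell(\tau)/J$, and the initial cycle has length one. So *every* cycle that starts at a time $\tau\le t$ has length at most $\ell(\tau)/J$.

**Step 2: $i$ belongs to a connected intersection.** Call a cycle of that intersection *heavy* if $Q_i(\tau)\ge B\ell(\tau)/J$ at its start $\tau$. Both (13) and (P4) apply to heavy cycles, and the initial cycle is not heavy.

Let $t_1\ge1$ be the start of the cycle that contains $t^*$. Let $[\tau,s)$ be the last non-heavy cycle that starts before $t_1$. By Step 1, $\ell(\tau)\le\ell(s)+\eta\ell(\tau)/J$, so $\ell(\tau)\le2\ell(s)$. Therefore
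$$
Q_i(s)\le2B\ell(\tau)/J\le\ell(s)/3 .
$$
Applying (3), (11) and (13) on $[s,t_1)$ gives
$$
Z_i(t_1)\le\tfrac13\ell(s)+(w_i-1)\ell(s)-g\eta(t_1-s)+\tfrac14\ell(s)\le w_i\ell(t_1)-\tfrac5{12}\ell(s).
$$
The difference $Z_i-w_i\ell$ grows by at most $gB+g\eta\le2gB$ per slot, and $t^*-t_1\le\ell(s)/J$. Between $t_1$ and $t^*$ it thus grows by at most $\ell(s)/6$. So $Z_i(t^*)<w_i\ell(t^*)$, a contradiction.

**Step 3: $i$ is a legacy movement.** Let $s$ be the smallest time in $\{0,\dots,t^*\}$ such that $Q_i\ge b$ on $[s,t^*)$. Either $s=0$ or $Q_i(s)\le2b$. In both cases $Q_i(s)\le\ell(s)/4$. By (1), (3) and (11),
$$
Z_i(t^*)\le\tfrac14\ell(s)+(w_i-1)\ell(s)-\epsilon(t^*-s)+b+\tfrac14\ell(s)\le w_i\ell(t^*)-\tfrac38\ell(s),
$$
again a contradiction. ∎

## Appendix C. Proof of Lemma 4

We use the maximal Azuma inequality. For martingale differences bounded by $d$, the probability that one of the first $h$ partial sums has absolute value at least $x$ is at most $2\exp(-x^2/(2d^2h))$. Here $d=gB$. Fix $f\in\mathcal N$.

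The probability that $|f[0,t)|>xt^\kappa$ for some $t\in[2^j,2^{j+1})$ is at most $2\exp(-x^22^{j/3}/(4d^2))$, because $\kappa\ge2/3$. Summing over $j\ge0$ and over $f$ proves the first bound for $x\ge2d$.

For the second bound, put $\eta'=\eta/16$ and $h=\lceil d^2/\eta'^2\rceil\le2d^2/\eta'^2$. If $jh\le t-u<(j+1)h$, then
$$
|f[u,t)|\le2\max_{u_j\le r\le t}|f[u_j,r)|,\qquad u_j=(t-(j+1)h)^+ .
$$
Let $y\ge1$. The probability that $|f[u,t)|-\eta'(t-u)>yd^2/\eta'$ for some such $u$ is at most
$$
2\exp\Big(-\frac{(y+j)^2}{16(j+1)}\Big)\le2e^{-(y+j)/16}.
$$
Summing over $j$ and $f$ gives $\mathbb P(\Xi(t)>yd^2/\eta')\le68\,n\,e^{-y/16}$. In both bounds, smaller values of $x$ are covered by enlarging $C$. ∎

## Appendix D. Proof of Lemma 5

Before scaling, let $O_k$ count the departures from $y_k$, and let $G_k$ be $F^{-2}$ times the number of departures from $x_k$. All processes have bounded increments, so the Arzelà–Ascoli theorem gives a uniformly convergent subsequence. The hub queues are bounded and the noise sums are $o(N)$. Flow conservation therefore gives (7), and the conflict between $x_k$ and $y_k$ gives the inequality in (8).

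Take a compact interval on which the limit satisfies $X_k+Y_k>0$, and consider the corresponding slots. At $v_k$ we have $W_i=Q_i-O(1)$, because all its downstream queues belong to the hub. Thus both $\sum_{i\in\mathcal M_{v_k}}W_i$ and the maximum pressure are of exact order $N$. Every superframe of the continuation lasts $O(N^\beta)$ slots, and those that begin in the interval have length of exact order $N^\beta$. After the first $o(N)$ slots of the interval, the bias at $v_k$ is therefore of exact order $N^{-\alpha}$.

A phase has maximum pressure when it is chosen, and pressures change by $O(1)$ per slot. So the switching condition cannot hold again for a time of order $N^{1-\alpha}$. The interval hence contains $O(N^\alpha+N^{1-\beta})=o(N)$ switch-overs.

In all but $o(N)$ of its slots, the green phase thus has pressure within $o(N)$ of the maximum. Its queue is of order $N$, so no service is wasted. This gives equality in (8). If moreover $F^2X_k>FY_k$ throughout the interval, the green movement in these slots is $x_k$, which gives (9). ∎

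## Appendix E. Proof of Lemma 6

Write $M(t)$ for the fluid mass. By (7) and (8), $M'=8-\sum_jG_j'\in[-K,8]$. Let $t_2$ be the first time at which $FX_k\le Y_k$, or $7$ if there is none. For $t\le p/4$ we have $X_k\ge p/4$ and $Y_k\le2$, so $t_2>p/4$. By (9), $O_k$ is constant on $[0,t_2]$.

**Step 1: the other intersections empty.** Take them in the order $v_{k+1},\dots,v_{k+K-1}$. Suppose that those preceding $v_j$ are empty on $[t',t_2]$. An empty intersection has $O'=(1-p)P'$, so $P_j'\le8$ on this interval. While $X_j+Y_j/F$ is positive, it therefore decreases at rate at least $1-8p-8/F\ge1/2$. At time $t'$ it is at most $\theta+8t'$. So $v_j$ is empty on $[17t'+2\theta,\,t_2]$.

By induction, all these intersections are empty on $[t_1,t_2]$, where $t_1=17^K\theta$. We fix $\theta$ so that $(K+1)t_1\le p/16$.

**Step 2: the jam grows.** On $[t_1,t_2]$, the external flow crosses at most $K-1$ empty intersections before reaching $v_k$. Hence
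$$
2\le8(1-p)^{K-1}\le P_k'\le8 .
$$
Also $G_k'=1$ there. It follows that $M'\ge1$ and $X_k'\le-1/2$. Since $X_k(t_1)\le2$, we get $t_2\le5$ and
$$
1+3p/16\le1-Kt_1+(p/4-t_1)\le M(t_2)\le41 .
$$
At time $t_2$ all mass is at $v_k$, with $Y:=Y_k(t_2)\in[\frac12,41]$ and $X_k(t_2)=Y/F$.

**Step 3: the jam moves forward.** From now on, measure $G_j$, $O_j$ and $P_j$ from time $t_2$. Let $t=t_2+\Delta\le7$ be such that $v_k$ is nonempty on $[t_2,t)$. Let $\tau$ be the last time in $[t_2,t]$ at which $FX_{k+1}\le Y_{k+1}$; the time $t_2$ itself qualifies. We have
$$
X_{k+1}(\tau)\ge pP_{k+1}(\tau)-\Delta,\qquad Y_{k+1}(\tau)\le P_{k+1}(\tau).
$$
Together with (9), these give
$$
O_{k+1}(t)=O_{k+1}(\tau)\le P_{k+1}(\tau)\le\frac{\Delta}{p-1/F}\le1.1K\Delta.\tag{14}
$$

The $K-2$ intersections that follow $v_{k+1}$ are empty at $t_2$, so each has $O_j\le(1-p)P_j$. Since $(1-p)^{K-2}\le0.4$,
$$
P_k(t)\le0.44K\Delta+8\Delta\le0.6K\Delta .
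$$
By (7) and (8) at $v_k$,
$$
\Delta=G_k(t)+\frac{O_k(t)}F\le\frac YF+pP_k(t)+\frac{Y+P_k(t)}F\le\frac{82}F+\frac23\Delta .
$$
Therefore $v_k$ empties at a time $t_3=t_2+\Delta$ with $\Delta\le246/F$.

At time $t_3$, (14) bounds the mass outside $v_{k+1}$ by $1.1K\Delta+8\Delta$. Since $O_k(t_3)\ge Y$, we also have $X_{k+1}(t_3)\ge pY-\Delta$. On $[t_2,t_3]$ the mass stays within $K\Delta$ of $M(t_2)=Y(1+1/F)$.

With $K$ and $\theta$ fixed, all these errors are $O(1/F)$, uniformly over fluid solutions. For large $F$ we thus have $t_3\le6$, and the state at $t_3$ is a strict $(k+1)$-jam of mass at least $1+p/8$. Finally, $M\ge1-Kt_1-K\Delta\ge1/2$ on $[0,t_3]$. ∎
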